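# A SHARP PARAMETER THRESHOLD FOR A TRIGONOMETRIC KERNEL FUNCTION AND LOWER ITERATION BOUNDS FOR THE CARTESIAN $P_*(\kappa)$-SCLCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai, Li, El Ghami, Steihaug and Wang proposed a kernel function with parameters $p$ and $0<u\le u^*\approx 0.4275$. For $p$ of order $\log r$, where $r$ is the rank, they stated the large-update bound $O((1+2\kappa)\sqrt r\log r\log\frac r\varepsilon)$. We show that this bound fails for every $u>1/4$, and we determine how much is lost. Fix such a $u$, take $p=\lceil\nu\log r\rceil$ with $\nu>0$, and put $\gamma=\frac12+\nu\log\tan(\pi u)$. From suitable admissible starting points, the default step size needs $\Omega((1+2\kappa)r^\gamma)$ iterations to reduce the duality gap by a fixed factor, for every Cartesian $P_*(\kappa)$ operator. We also construct a monotone linear complementarity problem on which this reduction takes $\Omega(r^{\min\{1,\gamma\}}/\log^4r)$ iterations under every step size rule that enlarges the variables by at most a constant factor per step. For this task, these rules and these starting points, the exponent $\min\{1,\gamma\}$ is exact for monotone problems on the orthant.

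**Key words:** interior-point methods, linear complementarity problem, Cartesian $P_*(\kappa)$-property, kernel function, lower bound, affine scaling

**Mathematics Subject Classification:** 90C33, 90C51

## 1 Introduction

Consider a Euclidean Jordan algebra $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_N$ of rank $r$, with simple factors and cone of squares $\mathcal K$. Given a linear map $\mathcal A$ on $\mathcal V$ and $q\in\mathcal V$, the symmetric cone linear complementarity problem (SCLCP) asks for

$$x\in\mathcal K,\qquad s=\mathcal A(x)+q\in\mathcal K,\qquad \langle x,s\rangle=0 .$$

The map has the Cartesian $P_*(\kappa)$-property [8] if

$$\langle x,\mathcal A(x)\rangle+4\kappa\sum_{j=1}^N\max\{0,\langle x^{(j)},[\mathcal A(x)]^{(j)}\rangle\}\ge0\qquad\text{for all }x\in\mathcal V .$$

The case $\mathcal K=\mathbf R^r_+$, $\kappa=0$ is the monotone LCP.

Kernel functions were brought into interior-point methods (IPMs) to lower the cost of large updates of the barrier parameter. The standard analysis of the logarithmic kernel gives a factor $r$ in the iteration bound, and steeper kernels give $\sqrt r\log r$ [2, 7, 11]. For the ordinary LCP, the dependence on $\kappa$ has recently been improved in [9]. Our concern is the dependence on $r$.

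Cai, Li, El Ghami, Steihaug and Wang [4] studied the kernel

$$\psi(t)=\frac{t^2-1}{2}-\log t-\int_1^t\frac{u^2\tan^{2p}(h(y))}{2p(y+2u)^2}\,dy,\qquad h(y)=\frac{\pi u(1-y)}{y+2u},\tag{1.1}$$

with an integer $p\ge2$ and $0<u\le u^*\approx0.4275$. Their Theorem 5.9 states that the large-update method takes

$$O\Big((1+2\kappa)\,(p\sqrt r)^{\frac{2p+1}{2p}}\log\frac r\varepsilon\Big)\tag{1.2}$$

iterations. Their Corollary 5.10 obtains the factor $\sqrt r\log r$ by taking $p$ of order $\log r$.

In this paper we show that $u=1/4$ is the limit of these results. For $u\le1/4$ the analysis of [4] is unaffected. For $u>1/4$ and large $p$ the kernel has a second, exponentially deep well, in which the method loses almost all of its centering effect. Fix $1/4<u<1/2$ and $\nu>0$, and put

$$\gamma=\tfrac12+\nu\log\tan(\pi u)>\tfrac12 .\tag{1.3}$$

The following statements hold for large $p$ and for the admissible starting points described in Section 5.1. These include the exact $\mu$-center when the update parameter exceeds a constant below one that depends on $u$.

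1. With the default step size of [4], the term $p\sqrt r$ in (1.2) becomes $\tan^p(\pi u)\sqrt r$ on the problem $s=x$, for small $\varepsilon$. The corresponding lower bound for dividing the gap by 50 holds for every Cartesian $P_*(\kappa)$ operator (Theorem 5.4). For $u=u^*$ and $p=\lceil\log r\rceil$ this is about $r^{1.96}$, worse than the bound for the logarithmic kernel.
2. Let $p=\lceil\nu\log r\rceil$, and allow any step sizes that enlarge $x$ and $s$ by at most a constant factor. On an explicit monotone LCP, dividing the gap by 50 still takes $\Omega(r^{\min\{1,\gamma\}}/\log^4r)$ iterations (Theorem 5.8). Within this class of rules, $O(r^{\min\{1,\gamma\}})$ iterations suffice for every monotone LCP (Theorem 5.10).

The same example gives a nearly linear lower bound for primal-dual affine scaling, with no restriction on the positive step sizes beyond strict feasibility (Corollary 5.9).

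The closest earlier lower bounds are those of Todd and Ye [12], of order $r^{1/3}$ for long-step methods, and of Deza, Nematollahi and Terlaky [5], of order $\sqrt r$ up to logarithms. The exponential bound in [1] concerns a doubly exponential reduction of the gap. For a fixed reduction in a monotone problem, an argument valid for all path-following methods cannot exceed order $\sqrt r$, because short-step methods achieve that order.

Our example doubles the number of turns at each level, as the Klee–Minty cubes in [5] do. It uses a chain of reflections, a device familiar from [3]. We get beyond $\sqrt r$ by showing that the errors of the Newton steps themselves sharpen the reflections.

Section 2 fixes the notation. Section 3 gives estimates for the kernel, and Section 4 recalls the algorithm. The iteration bounds are proved in Section 5, and Section 6 contains concluding remarks.

## 2 Preliminaries

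We refer to [6] for Euclidean Jordan algebras. We write $e$ for the identity, $P(\cdot)$ for the quadratic representation, and $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ for the inner product, with norm $\|\cdot\|$. If $v=\sum_{i=1}^r\lambda_i(v)e_i$ is a spectral decomposition with positive eigenvalues, then

$$\Psi(v)=\sum_{i=1}^r\psi(\lambda_i(v)),\qquad \psi'(v)=\sum_{i=1}^r\psi'(\lambda_i(v))e_i .$$

On the orthant, the eigenvalues are the coordinates.

We fix $1/4<u<1/2$ and use the notation

$$T=\tan(\pi u)>1,\qquad L=\frac{T^p}{p},\qquad t_u=\frac{6u}{4u-1}>3 .$$

We also fix numbers $b>t_u$, $0<\theta_0<1$, $\tau_0\ge1$ and $\Gamma\ge2$. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O$, $\Omega$ and $\Theta$, depend only on these fixed numbers, and on $\nu$ when $p=\lceil\nu\log r\rceil$.

**Throughout, $p$ is larger than a constant with the same dependence.** In particular, $L$ exceeds any fixed power of $p$ that occurs below.

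## 3 The Parametric Kernel Function for $u>1/4$

Put

$$\varphi(t)=\frac{u^2\tan^{2p}(h(t))}{2p(t+2u)^2},\qquad \Phi(t)=\int_1^t\varphi(y)\,dy,$$

so that $\psi'(t)=t-1/t-\varphi(t)$.

Lemma 3.4 of [4] asserts that $\psi''>1$. In Situation 4-a.2.2 of its proof, the factor $\tan^{2p}(h(t))$ is extracted from a sum incorrectly. That situation arises only for $u>1/4$, and there the assertion can fail. For example, $u=2/5$ gives $h(10)=-\pi/3$, and so

$$\psi'(10)=\frac{99}{10}-\frac{3^p}{1458\,p}<0=\psi'(1)\qquad\text{for all }p\ge11 .$$

On $[1/2,t_u]$ we have $|h|\le\pi/4$, hence $\varphi\le1/16$. It follows that

$$\psi(t)\le\frac{t^2+1}{2}\quad(t\ge\tfrac12),\qquad \psi(t)\le\frac{t^2}{2}-\Phi(t)\quad(t\ge1).\tag{3.1}$$

The next lemma describes the second well.

**Lemma 3.1.** *There is a constant $c_0>0$ such that the following hold.*

*(a) $\psi(t)\ge t^2/4-CL^2$ for $t>0$, and $-t\psi'(t)\le CL^2$ for $t\ge1$.*

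*(b) $\Phi(t)\ge4t^2$, and hence $\psi(t)<0$, for $b\le t\le c_0L$.*

*(c) On $[L^{3/4},\infty)$, the function $\psi'(t)/t$ is increasing and takes values in $[1/2,1]$.*

*Proof.* For $t\ge1$ we have $|h(t)|=\pi u-\pi u(1+2u)/(t+2u)$. This function is increasing and equals $\pi/4$ at $t_u$. The derivative of $\log\tan y$ is $2/\sin2y$, which is at least 2 on $(0,\pi/2)$ and at most $C$ on $[\pi/4,\pi u]$. Since $T^{2p}/p=pL^2$, we obtain

$$\varphi(t)\le CL^2\frac p{t^2}e^{-cp/t}\quad(t\ge1),\qquad \varphi(t)\ge cL^2\frac p{t^2}e^{-Cp/t}\quad(t\ge t_u).\tag{3.2}$$

The first estimate gives $\Phi(t)\le CL^2$ and $t\varphi(t)\le CL^2$ for $t\ge1$. Moreover, $\Phi(t)\le0$ for $t\le1$, and $(t^2-1)/2-\log t\ge t^2/4-1$ for all $t>0$. This proves (a).

On $[(t_u+b)/2,b]$ we have $|\tan h|\ge1+c$. Thus $\Phi(b)$ grows exponentially with $p$, and $\Phi(b)\ge16p^2$. This proves (b) for $t\le2p$. For $t\ge2p$, integrating the second estimate in (3.2) over $[p,2p]$ gives $\Phi(t)\ge cL^2$. This is at least $4t^2$ if $t\le c_0L$ and $c_0$ is small.

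For $t\ge L^{3/4}$,

$$0\le1-\frac{\psi'(t)}t=\frac1{t^2}+\frac{\varphi(t)}t\le L^{-3/2}+CpL^{-1/4}\le\frac12 .$$

In the same range, $(\log\varphi)'(t)\le-2/(t+2u)+Cp/t^2<0$. This proves (c). $\square$

The following lemma is needed only for the upper bound in Section 5.5.

**Lemma 3.2.** *For every fixed $A>0$ there is a constant $t_*>0$ such that $\psi(t)\le e^{Ap}$ implies $t\ge2t_*$, and*

$$|\psi''(t)|\le Cp\,(1+|\psi'(t)|)\qquad(t\ge t_*).$$

*Here $C$ and the lower bound on $p$ may also depend on $A$.*

*Proof.* Choose $t_*<1/3$ with $\tan^2h(3t_*)\ge e^{A+1}$. If $t<2t_*$, then

$$\psi(t)\ge\int_{2t_*}^{3t_*}\varphi(y)\,dy\ge\frac cp\,e^{(A+1)p}>e^{Ap}.$$

Next,

$$\varphi'(t)=-\frac{2\varphi(t)}{t+2u}-\frac{\pi u^3(1+2u)}{(t+2u)^4}\tan^{2p-1}(h(t))\sec^2(h(t)).$$

On $[t_*,\infty)$ the factor $\sec^2h$ is bounded, and $|\tan h|^{2p-1}\le1+\tan^{2p}h$. Hence $|\varphi'(t)|\le C(1+p\varphi(t)/t)$. The claim follows from $\varphi(t)\le t+|\psi'(t)|$ and $\psi''=1+t^{-2}-\varphi'$. $\square$

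## 4 The Kernel Function-based IPM

Let $(x,s)$ be strictly feasible and $\mu>0$. Let $w$ be the Nesterov–Todd scaling point, so that $P(w)s=x$, and put

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad g=\psi'(v),\qquad\delta=\tfrac12\|g\| .$$

The duality gap is $\langle x,s\rangle=\mu\|v\|^2$. The search direction $\Delta x=\sqrt\mu P(w)^{1/2}d_x$, $\Delta s=\sqrt\mu P(w)^{-1/2}d_s$ is determined by

$$\Delta s=\mathcal A(\Delta x),\qquad d_x+d_s=-g.\tag{4.1}$$

The scaling preserves the inner product in each block, and $4\langle d_x^{(j)},d_s^{(j)}\rangle\le\|g^{(j)}\|^2$. The Cartesian $P_*(\kappa)$-property therefore gives the standard estimates

$$\langle d_x,d_s\rangle\ge-\kappa\|g\|^2,\qquad\|d_x\|^2+\|d_s\|^2\le(1+2\kappa)\|g\|^2.\tag{4.2}$$

The algorithm of [4] is shown in Figure 1. By scaling $x^0$, $s^0$ and $q$, we normalize $\mu^0=\langle x^0,s^0\rangle/r$ to 1.

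> **Input:** $\tau\ge1$, $0<\theta<1$, $\varepsilon>0$, and a strictly feasible $(x^0,s^0)$ with $\Psi(v^0)\le\tau$.
>
> While $r\mu\ge\varepsilon$:
>
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\Psi(v)>\tau$, make an *inner iteration*: solve (4.1), choose $\alpha>0$, and move to $(x_+,s_+)=(x+\alpha\Delta x,\,s+\alpha\Delta s)$.

Figure 1: The kernel function-based IPM

We assume $\theta\le\theta_0$ and $\tau\le\tau_0r$, which covers the usual large- and small-update choices. We also assume $\varepsilon\le T^{-4p}$. For $p=\lceil\nu\log r\rceil$, this threshold is inverse polynomial in $r$.

The default step size, formula (5.2) of [4], is

$$\tilde\alpha=\frac1{(1+2\kappa)\,C_u\,(p\delta)^{\frac{2p+1}{2p}}},\tag{4.3}$$

where $C_u>0$ depends only on $u$. Its value plays no role below.

More generally, we say that a step has *bounded growth* if $(x_+,s_+)$ is strictly feasible and

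$$\Gamma x-x_+\in\mathcal K,\qquad\Gamma s-s_+\in\mathcal K.\tag{4.4}$$

This holds with $\Gamma=2$ whenever $\alpha\max\{\|d_x\|,\|d_s\|\}<\lambda_{\min}(v)$, the range in which the step size analysis of [4] works. A step of bounded growth may also go arbitrarily close to the boundary, and it need not decrease $\Psi$.

## 5 Analysis and Complexity of the Algorithm

Let $K$ be the number of inner iterations made until the gap, initially $r$, is at most $r/50$ for the first time. We set $K=\infty$ if this never happens.

By Lemma 3.1(a),

$$\|v\|^2\le4\Psi(v)+CrL^2 .\tag{5.1}$$

Hence the gap at termination is at most $C\varepsilon L^2\le\sqrt\varepsilon\le1/50$. So every lower bound on $K$ applies to a complete run.

### 5.1 Behavior of the barrier function during the first outer iterations

We assume from now on that one of the following conditions holds.

**(S1)** All eigenvalues of $v^0$ lie in $[1/2,2b]$, and at least $r/(4b^2)$ of them are at least $b$.

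**(S2)** $v^0=e$ and $\theta\ge1-b^{-2}$.

Condition (S2) means that the start is exactly on the central path. For $u=2/5$ we have $t_u=4$, so any fixed $\theta>15/16$ is covered.

Condition (S1) does not restrict $\theta$, and it can be met whenever $r\ge4b^2$. Take $\lceil r/(4b^2)\rceil$ eigenvalues equal to $b$, and give the others the common value for which $\|v^0\|^2=r$. This value lies in $[1/\sqrt2,1]$. For any $\mathcal A$, the point $x^0=s^0=v^0$ is strictly feasible for $q=v^0-\mathcal A(v^0)$.

**Lemma 5.1.** *Let $c_1=c_0/b$. The starting point satisfies $\Psi(v^0)\le\tau$, and every inner iteration is made with $\mu\le(c_1L)^{-2}$.*

*Proof.* Until the first inner iteration, $v=\beta v^0$ with $\beta=\mu^{-1/2}$. It suffices to show that $\Psi(v)\le0$ as long as $\beta\le c_1L$. Under (S1), inequality (3.1) and Lemma 3.1(b) give

$$\Psi(\beta v^0)\le\frac{r\beta^2+r}2-\frac r{4b^2}\Phi(\beta b)\le r\beta^2-r\beta^2=0 .$$

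Under (S2), we have $\Psi(v^0)=0$, and $\beta\ge b$ after the first update. Then $\Psi(\beta e)=r\psi(\beta)<0$. $\square$

**Remark 5.2.** For one value of $\theta$, no step size helps at all. Let $t_1$ maximize $\psi$ on $[1,b]$. Since $\psi(3)>2$, $\psi(1)=0$ and $\psi(b)<0$, we have $\psi'(t_1)=0$ and $\psi(t_1)>2$. Take $v^0=e$, $\theta=1-t_1^{-2}$ and $\tau\le2r$. After the first update, $\Psi(v)>\tau$ and the search direction is zero. The algorithm never terminates.

### 5.2 Iteration bounds for the default step size

Put $R=(T^p\sqrt r)^{\frac{2p+1}{2p}}$. By Lemma 5.1, each of the first $K$ inner iterations starts with

$$\|v\|\ge\frac{c_1}8\sqrt r\,L.\tag{5.2}$$

**Lemma 5.3.** *If (5.2) holds, then $\|g\|\ge\|v\|/4$, and the default step multiplies the gap by at least $1-C/((1+2\kappa)R)$.*

*Proof.* Eigenvalues below $L^{3/4}$ contribute at most $rL^{3/2}$ to $\|v\|^2$. By Lemma 3.1(c),

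$$\|g\|^2\ge\tfrac14\big(\|v\|^2-rL^{3/2}\big)\ge\tfrac1{16}\|v\|^2 .$$

Thus $p\|v\|$ and $p\delta$ are both at least $cT^p\sqrt r$, and

$$\zeta:=\frac{\tilde\alpha\|g\|}{\|v\|}=\frac2{(1+2\kappa)C_u\,p\|v\|\,(p\delta)^{1/(2p)}}\le\frac C{(1+2\kappa)R}.$$

In particular, $\kappa\zeta\le1$. By (4.2), the ratio of the new gap to the old one is

$$\frac{\langle v+\tilde\alpha d_x,v+\tilde\alpha d_s\rangle}{\|v\|^2}\ge1-\zeta-\kappa\zeta^2\ge1-2\zeta.\qquad\square$$

**Theorem 5.4.** *Assume (S1) or (S2), and use the default step size (4.3).*

*(a) For every Cartesian $P_*(\kappa)$-SCLCP, $K\ge c(1+2\kappa)R$.*

*(b) If $\mathcal A$ is the identity and $q=0$, the total number of inner iterations is*

$$\Theta\Big((1+2\kappa)\big(\tan^p(\pi u)\sqrt r\big)^{\frac{2p+1}{2p}}\log\frac r\varepsilon\Big).$$

*Proof.* Part (a) follows from Lemma 5.3.

In case (b) we have $x=s$ and $d_x=d_s=-g/2$ throughout. An inner iteration multiplies each eigenvalue $\lambda$ of $v$ by $1-\tilde\alpha\psi'(\lambda)/(2\lambda)$. We claim that, from the first inner iteration on,

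$$\lambda_{\max}(v)\le4b\,\lambda_{\min}(v),\qquad\lambda_{\min}(v)\ge c_1L/8.\tag{5.3}$$

This is true at the first inner iteration by Lemma 5.1, and updates of $\mu$ preserve it.

Suppose that (5.3) holds at the start of an inner iteration. All eigenvalues exceed $b$ and $\Psi(v)>0$, so Lemma 3.1(b) gives $\lambda_{\max}(v)>c_0L$. Hence $\lambda_{\min}(v)>c_1L/4$. Lemma 5.3 shows that $\delta$ is large, so $\tilde\alpha\le1$. By Lemma 3.1(c), the multipliers lie in $[1/2,1]$ and decrease with $\lambda$. Each eigenvalue is therefore at most halved. A ratio $\lambda_i/\lambda_j\ge1$ does not increase, and a ratio below 1 stays below 2. This proves (5.3).

Lemma 5.3 now applies to every inner iteration. The gap falls from $r$ to at most $\sqrt\varepsilon$, which gives the lower bound.

For the upper bound, (5.1) and $\theta\le\theta_0$ give $\|v\|\le C\sqrt rL$ after each update, and inner iterations decrease $\|v\|$. Since $\|g\|\le\|v\|$, we get $\tilde\alpha\ge c/((1+2\kappa)R)$. Each step multiplies the gap by at most $(1-\tilde\alpha/4)^2$. At each inner iteration the gap is $\mu\|v\|^2\ge c(1-\theta)\varepsilon L^2\ge\varepsilon$. The upper bound follows. $\square$

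**Corollary 5.5.** *For $p=\lceil\nu\log r\rceil$, the count in Theorem 5.4(b) is $\Theta((1+2\kappa)r^\gamma\log\frac r\varepsilon)$. Consequently, Theorem 5.9 and Corollary 5.10 of [4] fail for every $u\in(1/4,u^*]$.*

*Proof.* We have $T^p\sqrt r=\Theta(r^\gamma)$ and $(T^p\sqrt r)^{1/(2p)}=\Theta(1)$. $\square$

### 5.3 A monotone LCP with many turns

On the problem $s=x$, longer steps would remove the delay. We now construct a problem on which steps of bounded growth cannot do so.

Let $r$ be large, and index the coordinates by $0,\dots,r-1$. Put

$$J=\lceil\log_2r\rceil,\quad n=\lfloor r/2\rfloor,\quad D=\{J+1,\dots,J+n\},\quad a_j=\frac{\sqrt n}8\Big(\frac{1-1/J}2\Big)^j .$$

Then

$$a_0/4\le2^ja_j\le a_0\qquad(0\le j\le J).\tag{5.4}$$

In the variables $y=(x-s)/2$ and $z=(x+s)/2$, the equations of the problem are

$$\begin{aligned}y_0&=\frac1{\sqrt n}\sum_{i\in D}z_i-\frac38\sqrt n,\\ y_{j+1}&=z_j-a_j+a_{j+1}&&(0\le j<J),\\ y_i&=0&&(i>J).\end{aligned}\tag{5.5}$$

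They have the form $y=Bz+q'$, where $B$ is nilpotent and its nonzero rows are orthonormal. Thus they are equivalent to $s=\mathcal Ax+q$ with $\mathcal A=(I+B)^{-1}(I-B)$. If $s=\mathcal Ax$, then $\langle x,s\rangle=\|z\|^2-\|Bz\|^2\ge0$. So (5.5) is a monotone LCP, and it depends only on $r$.

Any positive values of the products $x_is_i$ determine a strictly feasible point. Indeed, $z_i=\sqrt{y_i^2+x_is_i}$, and one solves (5.5) first for $i>J$ and then for $i=0,\dots,J$. For (S2) we take all products equal to 1. For (S1) we take the vector $v^0$ of Section 5.1, with the entries $b$ in the last coordinates. In both cases the entries $v_0^0,\dots,v_{J+n}^0$ have a common value in $[1/2,1]$.

For $i\in D$ we have $(d_x)_i=(d_s)_i=-g_i/2$. Hence all $x_i$ and $s_i$ with $i\in D$ keep a common value $t$, and

$$y_0=\sqrt n\,(t-3/8).$$

The gap is at least $nt^2$, so a gap of at most $r/50$ forces $t<1/4$.

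Suppose that $K<\infty$ and that all steps have bounded growth. Join the iterates by segments, and cut the resulting path at the first point with $t=1/4$. It consists of $M\le K$ steps. The last one may be shortened, which preserves (4.4).

For a given coordinate $j$ and a given step, write

$$\sigma=\sqrt{x_js_j},\qquad (x_+)_j=(1+\xi)x_j,\qquad(s_+)_j=(1+\eta)s_j,\qquad\ell=\max\{|\xi|,|\eta|\}.$$

**Lemma 5.6.** *Let $\omega=\Gamma/(c_1L)$. For each $j\le J$, the steps of the path satisfy*

$$\sum_{\text{steps with }\sigma\ge2\omega}\ell^2\sigma^2\le C.\tag{5.6}$$

*Proof.* For $i\in D$, Lemma 5.1 gives $v_i=t/\sqrt\mu\ge c_1L/4$. By Lemma 3.1(c), a step multiplies $t$ by at most $1-\alpha/4$. Since $t$ starts at a value at most 1 and ends at $1/4$,

$$\sum\alpha\le4\log4.\tag{5.7}$$

Put $m=\xi+\eta=-\alpha\psi'(v_j)/v_j$. Strict feasibility and (4.4) give $0<1+m/2\le\Gamma$. Expanding $\sigma_+^2=(1+\xi)(1+\eta)\sigma^2$ yields

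$$\sigma_+^2+\tfrac12(\xi^2+\eta^2)\sigma^2=\sigma^2+m\big(1+\tfrac m2\big)\sigma^2.\tag{5.8}$$

If $v_j\ge1$, then $m\sigma^2=-\alpha\mu v_j\psi'(v_j)\le C\alpha$ by Lemmas 3.1(a) and 5.1. In that case

$$\sigma_+^2+\tfrac12\ell^2\sigma^2\le\sigma^2+C\alpha.\tag{5.9}$$

If $v_j<1$, then $\sigma$ and $\sigma_+$ are both at most $\Gamma\sqrt\mu\le\omega$.

Thus $E=\max\{\sigma^2-\omega^2,0\}$ increases by at most $C\alpha$ in any step. It starts at a value at most 1, and updates of $\mu$ do not change it. By (5.7), the sum of all decreases of $E$ is at most $C$.

In a step with $\sigma\ge2\omega$, we have $v_j\ge1$ and

$$\sigma^2-\sigma_+^2\le\tfrac43\max\{E-E_+,0\}.$$

Summing (5.9) over these steps proves (5.6). $\square$

### 5.4 Iteration bounds for steps of bounded growth

The next lemma does not involve the kernel.

**Lemma 5.7.** *Consider a path of $M$ steps of bounded growth through strictly feasible points of (5.5), on which $y_0$ takes both values $a_0$ and $-a_0$. Suppose that (5.6) holds for some $\omega\ge0$ and all $j\le J$. Then*

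$$M\ge c\min\Big\{\frac r{\log^4r},\ \frac{\sqrt r}{\omega\log r}\Big\},$$

*where the second term is omitted if $\omega=0$.*

*Proof.* Call a subpath a *$j$-sweep* if $y_j$ equals $a_j$ at one end and $-a_j$ at the other. Let $N_j$ be the largest number of $j$-sweeps whose parameter intervals have disjoint interiors. By assumption, $N_0\ge1$.

Every $j$-sweep contains a zero of $y_j$. Since $y_j$ is affine on each segment, a segment cannot contain zeros from two such sweeps. Hence $N_j\le M$.

Fix $j<J$ such that $\rho:=a_j/J\ge4\Gamma\omega$. Take $N_j$ sweeps as above, and choose a zero of $y_j$ in each. Call a sweep *sharp* if $z_j\le\rho$ at the chosen zero, and *blunt* otherwise.

*Step 1: a sharp sweep contains two $(j+1)$-sweeps.* At both ends $z_j\ge|y_j|=a_j$, so $y_{j+1}\ge a_{j+1}$. At the chosen zero,

$$y_{j+1}\le a_j/J-a_j+a_{j+1}=-a_{j+1}.$$

The claim follows by continuity.

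*Step 2: there are at most $C\sqrt M/\rho$ blunt sweeps.* Project the path to the $(x_j,s_j)$-plane and measure lengths in the maximum norm. Let

$$W=\{(x',s'):\ x',s'\ge\rho/2,\ \ 1/3\le x'/s'\le3\}.$$

A blunt sweep passes through a point $(z',z')$ with $z'>\rho$. The square with this center and half-side $\rho/2$ lies in $W$. The ends of the sweep lie outside the square, because $|y_j|=a_j>\rho/2$ there. So each blunt sweep has length at least $\rho/2$ inside $W$.

Now consider a step that starts at $(x_j,s_j)$ and whose segment contains a point $(x',s')\in W$. By (4.4), $x's'\le\Gamma^2\sigma^2$. Therefore

$$\sigma\ge\frac\rho{2\Gamma}\ge2\omega,\qquad\max\{x',s'\}\le\sqrt3\,\Gamma\sigma .$$

If $\ell\ge1/2$, the part of the segment in $W$ has length at most $\sqrt3\,\Gamma\sigma\le2\sqrt3\,\Gamma\ell\sigma$. If $\ell<1/2$, then $\max\{x_j,s_j\}\le2\max\{x',s'\}$, and the whole segment has length at most $2\sqrt3\,\Gamma\ell\sigma$.

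By (5.6) and the Cauchy–Schwarz inequality, the total length of the path inside $W$ is at most $C\sqrt M$. This proves the claim.

*Step 3: counting.* Steps 1 and 2 give $N_{j+1}\ge2(N_j-CJ\sqrt M/a_j)$. By (5.4),

$$\frac{N_{j+1}}{2^{j+1}}\ge\frac{N_j}{2^j}-\frac{CJ\sqrt M}{a_0}.$$

Let $k$ be the first index in $\{0,\dots,J\}$ with $a_k<4\Gamma\omega J$, or $k=J$ if there is none. Summing over $j<k$ gives

$$\frac M{2^k}\ge\frac{N_k}{2^k}\ge1-\frac{CJ^2\sqrt M}{a_0}.$$

So either $M\ge c\,a_0^2/J^4$, or $M\ge2^{k-1}$. If $k=J$, then $2^k\ge r$. If $k<J$, then (5.4) gives $2^k\ge a_0/(16\Gamma\omega J)$. Since $a_0=\Theta(\sqrt r)$ and $J=\Theta(\log r)$, the lemma follows. $\square$

Combining Lemmas 5.6 and 5.7 gives the main lower bound.

**Theorem 5.8.** *For large $r$, apply the algorithm to the monotone LCP (5.5) from the starting point of Section 5.3 for (S1) or (S2). For every choice of step sizes of bounded growth,*

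$$K\ge c\min\Big\{\frac r{\log^4r},\ \frac{\tan^p(\pi u)\sqrt r}{p\log r}\Big\}.$$

*In particular, $K=\Omega(r^{\min\{1,\gamma\}}/\log^4r)$ for $p=\lceil\nu\log r\rceil$.*

For large $v$, the direction (4.1) is close to the primal-dual affine scaling direction [10], defined by $d_x+d_s=-v$. For that direction no growth assumption is needed.

**Corollary 5.9.** *Start primal-dual affine scaling at the point of (5.5) with all $x_is_i=1$. For all positive step sizes that preserve strict feasibility, it takes $\Omega(r/\log^4r)$ iterations to divide the gap by 50.*

*Proof.* Here $m=\xi+\eta=-\alpha$ in every coordinate. Since $\xi,\eta>-1$, we get $\xi,\eta<1$, so (4.4) holds with $\Gamma=2$. Identity (5.8) gives $\ell^2\sigma^2\le2(\sigma^2-\sigma_+^2)$, and therefore (5.6) holds with $\omega=0$. The coordinates in $D$ again keep a common value, which must fall below $1/4$. Lemma 5.7 applies. $\square$

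### 5.5 Sharpness of the exponent

**Theorem 5.10.** *Let $p=\lceil\nu\log r\rceil$ with $r$ large. There is a step size rule such that, for every monotone LCP and every start satisfying (S1) or (S2),*

$$K=O(r^{\min\{1,\gamma\}}),$$

*and these $K$ steps satisfy (4.4) with $\Gamma=2$.*

*Proof.* We give one rule for each of the exponents 1 and $\gamma$. In both, $\alpha_0$ is a sufficiently small positive constant.

*Rule 1: $\alpha=\alpha_0/r$.* This follows the idea of the affine scaling analysis in [10]. We claim that after $k\le\lceil16/\alpha\rceil$ inner iterations,

$$\langle x,s\rangle\le(1-\alpha/4)^kr,\qquad x_is_i\ge\tfrac14(1-\alpha)^k-\tfrac12k\alpha^2r\quad\text{for all }i.\tag{5.10}$$

This holds for $k=0$. In the stated range, the last expression is at least $e^{-34}/4-9\alpha_0$, which is a positive constant.

Suppose that (5.10) holds at an inner iteration. Lemma 5.1 gives $v_i\ge cL$, so $v_i/2\le g_i\le v_i$ by Lemma 3.1(c). By (4.2),

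$$(x_+)_i(s_+)_i=\mu\big(v_i^2-\alpha v_ig_i+\alpha^2(d_x)_i(d_s)_i\big),\qquad\sum_i|(d_x)_i(d_s)_i|\le\tfrac12\|v\|^2 .$$

Thus the gap is multiplied by at most $1-\alpha/2+\alpha^2/2\le1-\alpha/4$, and

$$(x_+)_i(s_+)_i\ge(1-\alpha)x_is_i-\alpha^2r/2 .$$

This gives (5.10) for $k+1$. The relative change of each variable is at most $\alpha\|v\|/v_i\le C\alpha\sqrt r<1$, so the step has bounded growth. Since $e^4>50$, we conclude that $K\le\lceil16/\alpha\rceil=O(r)$.

*Rule 2: $\alpha=\alpha_0/(p\|g\|)$.* The function $\psi(t)-t^2/2$ is decreasing, as observed in [4, Lemma 5.1]. By (5.1), an update of $\mu$ therefore raises $\Psi$ from at most $\tau$ by at most

$$\frac{\theta\|v\|^2}{2(1-\theta)}\le C\theta rL^2.\tag{5.11}$$

We show by induction that each of the first $K$ inner iterations decreases $\Psi$. If the earlier ones do, the current one starts with $\Psi(v)\le CrL^2$. Lemma 3.1(a) then gives $\psi(v_i)\le CrL^2\le e^{Ap}$ for a constant $A$ independent of $\alpha_0$. By Lemma 3.2, $v_i\ge2t_*$. By Lemma 5.3, $\|g\|\ge c\sqrt rL\ge1$.

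Put $\Delta_i=\alpha\max\{|(d_x)_i|,|(d_s)_i|\}$. By (4.2),

$$\Delta_i\le\alpha_0/p\le t_*,\qquad\sum_i\Delta_i^2\le\alpha^2\|g\|^2 .$$

In particular, the step has bounded growth. The new value $(v_+)_i$ is the geometric mean of $v_i+\alpha(d_x)_i$ and $v_i+\alpha(d_s)_i$, and so

$$|(v_+)_i-v_i|\le\Delta_i,\qquad\big|(v_+)_i-v_i+\tfrac\alpha2g_i\big|\le C\Delta_i^2 .$$

Lemma 3.2 and Gronwall's inequality give $|\psi''|\le Cp\|g\|$ on $[v_i-\Delta_i,v_i+\Delta_i]$. By Taylor's formula, for small $\alpha_0$,

$$\Psi(v_+)-\Psi(v)\le-\frac\alpha2\|g\|^2+Cp\|g\|\sum_i\Delta_i^2\le-\frac\alpha4\|g\|^2\le-\frac{c\sqrt rL}p .$$

This completes the induction.

At each of these iterations $\mu\le(c_1L)^{-2}$. The gap exceeds $r/50$, so (5.1) also gives $\mu\ge cL^{-2}$. Hence at most $C/\theta$ updates occur between the first and the last of them. By (5.11), these updates raise $\Psi$ by $O(rL^2)$ in total. Since $0<\Psi\le CrL^2$ at the start of each of these iterations,

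$$K=O(p\sqrt rL)=O(T^p\sqrt r)=O(r^\gamma).\qquad\square$$

## 6 Conclusions and Remarks

The large-update bound for the kernel (1.1) requires $u\le1/4$. For every fixed $u\in(1/4,1/2)$ and $p=\lceil\nu\log r\rceil$, there are admissible starting points from which the default step size produces the exponent $\gamma=\frac12+\nu\log\tan(\pi u)$ in place of $\frac12$. From these starting points, the best exponent that steps of bounded growth can guarantee for dividing the gap of a monotone LCP by 50 is exactly $\min\{1,\gamma\}$. For $\nu=1$ this equals 1 once $u\ge0.327$.

Theorem 5.10 concerns a fixed reduction of the gap, not a complete run. Remark 5.2 shows that no bound for complete runs can hold for all admissible inputs.

Theorem 5.8 does not cover rules, such as an unrestricted exact line search, that may enlarge a variable by an unbounded factor in one step. We do not know whether such rules can recover the exponent $\frac12$.
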